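# ALTERNATION AS A SUBSTITUTE FOR FIRMNESS IN SPLIT FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given bounded linear operators $A,B$ between real Hilbert spaces and mappings $U,T$, consider the problem of finding $x\in\operatorname{Fix}U$ and $y\in\operatorname{Fix}T$ with $Ax=By$. Suppose that it is solvable, that $I-U$ and $I-T$ are demiclosed at $0$, and that the equation $Ax=By$ has a nonzero solution. Moudafi proved that, for nondecreasing steps whose limit is below $\min(\|A\|^{-2},\|B\|^{-2})$, the algorithm

$$(SCFPA)\qquad\begin{cases}x_{k+1}=U\big(x_k-\gamma_kA^*(Ax_k-By_k)\big),\\ y_{k+1}=T\big(y_k+\gamma_kB^*(Ax_{k+1}-By_k)\big)\end{cases}$$

converges weakly to a solution if $U,T$ are firmly quasi-nonexpansive. We ask when firmness is needed. With the same steps, the conclusion holds for all nonexpansive $U,T$ if and only if $A$ and $B$ are injective. It holds for all quasi-nonexpansive $U,T$ if and only if $A$ and $B$ are bounded below.

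For each constant step we also identify a threshold $\kappa_*\le 1/8$ for the demicontractivity constant $\kappa\in[0,1)$. If $\kappa<\kappa_*$, the algorithm converges weakly to a solution for all $\kappa$-demicontractive mappings. If $\kappa>\kappa_*$, it diverges for some linear ones once $A,B$ are replaced by $A\oplus A$, $B\oplus B$, a pair with the same threshold. The value $1/8$ is attained.

*2020 Mathematics Subject Classification.* Primary 47H09, 47J25; Secondary 65K10, 90C25.

*Key words and phrases.* Split fixed-point problem, alternating algorithm, nonexpansive mapping, demicontractive mapping, almost convergence.

## 1. Introduction and preliminaries

Split problems describe two unknowns which obey separate constraints and interact only through linear measurements, as happens in radiation therapy planning and in domain decomposition. Throughout, $H_1,H_2,H_3$ are nonzero real Hilbert spaces, $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear, and $U,T$ are self-mappings of $H_1,H_2$. Extending a problem of Censor and Segal [5], Moudafi [12] proposed to find a point of

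$$\Gamma=Z\cap(\operatorname{Fix}U\times\operatorname{Fix}T),\qquad\text{where } Z=\{(x,y):Ax=By\},$$

by means of (SCFPA). We call a sequence $z_k=(x_k,y_k)$ generated by this algorithm an *orbit*.

Let us fix the terminology. For $\kappa<1$, the mapping $U$ is *$\kappa$-demicontractive* if

$$\|Ux-p\|^2\le\|x-p\|^2+\kappa\|x-Ux\|^2\qquad(x\in H_1,\ p\in\operatorname{Fix}U).$$

The cases $\kappa=0$ and $\kappa=-1$ are the *quasi-nonexpansive* and *firmly quasi-nonexpansive* mappings. The mapping $I-U$ is *demiclosed at $0$* if $u_n\rightharpoonup u$ and $u_n-Uu_n\to0$ imply $u=Uu$. We call $U$ a *$\kappa$-strict pseudocontraction* if $\kappa I+(1-\kappa)U$ is nonexpansive, and *averaged* if this holds for some $\kappa<0$. By the identity

$$\|\kappa a+(1-\kappa)b\|^2-\|a\|^2=(1-\kappa)\big(\|b\|^2-\|a\|^2-\kappa\|b-a\|^2\big),\tag{1.1}$$

these classes grow with $\kappa$, and a $\kappa$-strict pseudocontraction $U$ is $\kappa$-demicontractive. For such a $U$, Browder's principle shows that $I-U$ is demiclosed at $0$. Finally, $A$ is *bounded below* if $\inf_{\|x\|=1}\|Ax\|>0$.

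Put $\lambda=\max(\|A\|^2,\|B\|^2)$. Moudafi's condition on the steps is

$$0<\gamma_0\le\gamma_1\le\cdots,\qquad\gamma:=\lim_k\gamma_k<\infty,\qquad\gamma\lambda<1.\tag{1.2}$$

Under (1.2), he proved that every orbit converges weakly to a point of $\Gamma$, provided that $\Gamma\ne\emptyset$, that $U,T$ are firmly quasi-nonexpansive, and that $I-U,I-T$ are demiclosed at $0$ [12, Theorem 3.1].

Firmness looks indispensable here, since $U$ and $T$ are applied without relaxation. It cannot be dropped from the simultaneous algorithm of Moudafi and Al-Shemas [13], which has $x_k$ instead of $x_{k+1}$ in the second line. There, $U=-I$, $T=-I$ and $z_0\in Z$ give $z_k=(-1)^kz_0$, whatever $A$, $B$ and the steps may be.

Accordingly, the extensions to larger classes that we know of change the algorithm. Zhao and He [16] add Mann steps to treat quasi-nonexpansive mappings, and Chang, Wang and Qin [6] use relaxed composite mappings to treat quasi-pseudocontractive ones. See also Berinde and Saleh [2] for averaged schemes for demicontractive mappings. The closest result without relaxation is due to Combettes and Glaudin [7, Corollary 3.2]. They treat quasi-nonexpansive mappings applied to convex combinations of past iterates, a form which (SCFPA) takes when $A=B=I$.

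We ask for which $A$ and $B$ the *unmodified* algorithm can do without firmness. Our starting point is that alternation produces two residuals, $Ax_k-By_k$ and $Ax_{k+1}-By_k$. Moudafi's estimate controls both without using firmness, and their difference is $A(x_{k+1}-x_k)$. This leads to the following answers, for solvable problems with $I-U,I-T$ demiclosed at $0$.

* Under (1.2), weak convergence to a solution holds for all nonexpansive $U,T$ exactly when $A,B$ are injective. For arbitrary $A,B$, the images $Ax_k,By_k$ and the Cesàro means still converge weakly (Theorem 2.3).
* If the ranges of $A$ and $B$ have the same closure, every constant step with $\gamma\lambda>1$ fails for some linear contractions (Proposition 2.4).
* Under (1.2), and if $Z\neq\{0\}$, weak convergence to a solution holds for all quasi-nonexpansive $U,T$ exactly when $A,B$ are bounded below (Theorem 3.1).
* For any constant step, and if $Z\ne\{0\}$, a number $\kappa_*\le1/8$ governs the $\kappa$-demicontractive case, $0\le\kappa<1$. There is weak convergence for $\kappa<\kappa_*$, and a linear counterexample for the pair $A\oplus A,B\oplus B$ for $\kappa>\kappa_*$ (Theorem 4.2).

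Section 2 uses ideas of Opial [14], Baillon [1] and Lorentz [10], which Bruck [3] combined for the iterates of one nonexpansive mapping. Section 4 follows the frequency-domain approach of robust control [11], brought to optimization algorithms in [9]. Its counterexample rests on an infinite-dimensional version of the fact that the structured singular value [8] of a complex symmetric matrix, taken with respect to full complex blocks, equals its norm; compare [15].

## 2. Convergence of the alternating algorithm for nonexpansive mappings

With each orbit we associate

$$\begin{aligned}r_k&=Ax_k-By_k,& s_k&=x_k-\gamma_kA^*r_k,& e_k&=Us_k-s_k,\\ \rho_k&=Ax_{k+1}-By_k,& t_k&=y_k+\gamma_kB^*\rho_k,& f_k&=Tt_k-t_k,\end{aligned}$$

so that $x_{k+1}=Us_k$ and $y_{k+1}=Tt_k$. For $z=(p,q)\in\Gamma$ we use Moudafi's function

$$\Phi_k(z)=\|z_k-z\|^2-\gamma_k\|Ax_k-Ap\|^2.$$

The next two lemmas adapt the estimate and the uniqueness argument of [12].

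**Lemma 2.1.** *Let $(\gamma_k)$ be positive and nondecreasing, let $U$ and $T$ be demicontractive with constants $\kappa_1$ and $\kappa_2$, and let $z\in\Gamma$. Then*

$$\Phi_{k+1}(z)\le\Phi_k(z)-d_k+\kappa_1\|e_k\|^2+\kappa_2\|f_k\|^2,$$

*where $d_k=\gamma_k(\|r_k\|^2+\|\rho_k\|^2)-\gamma_k^2(\|A^*r_k\|^2+\|B^*\rho_k\|^2)$.*

*Proof.* Let $z=(p,q)$ and $w=Ap=Bq$. We have

$$\begin{aligned}2\langle r_k,Ax_k-w\rangle&=\|r_k\|^2+\|Ax_k-w\|^2-\|By_k-w\|^2,\\ 2\langle\rho_k,By_k-w\rangle&=-\|\rho_k\|^2+\|Ax_{k+1}-w\|^2-\|By_k-w\|^2.\end{aligned}\tag{2.1}$$

Expanding the squares therefore gives

$$\|s_k-p\|^2+\|t_k-q\|^2=\Phi_k(z)+\gamma_k\|Ax_{k+1}-w\|^2-d_k.$$

It remains to apply demicontractivity at $s_k$ and $t_k$ and to use $\gamma_k\le\gamma_{k+1}$. □

Let $K=\bigcap_N\overline{\operatorname{conv}}\{z_k:k\ge N\}$. This set contains every weak cluster point of the orbit.

**Lemma 2.2.** *Suppose that $\gamma_k\to\gamma>0$ with $\gamma\lambda<2$, that $(z_k)$ is bounded, and that $(\Phi_k(z))$ converges for each $z\in\Gamma$. Then $K\cap\Gamma$ has at most one point.*

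*Proof.* For $z=(x,y)$ and $z'=(x',y')$, put $\beta(z,z')=\langle z,z'\rangle-\gamma\langle Ax,Ax'\rangle$. If $z\in Z$, then $2\|Ax\|^2=\|Ax\|^2+\|By\|^2\le\lambda\|z\|^2$. Hence $\beta$ is positive definite on $Z$.

Let $z,z'\in K\cap\Gamma$. Both $\beta(z_k-z,z_k-z)$ and $\beta(z_k-z',z_k-z')$ converge, so $\beta(z_k,z-z')$ converges. The continuous linear form $\beta(\cdot,z-z')$ is then constant on $K$. Thus $\beta(z-z',z-z')=0$, and $z=z'$. □

Suppose now that (1.2) holds, that $U,T$ are quasi-nonexpansive, and that $\Gamma\neq\emptyset$. Then

$$\Phi_k(z)\ge(1-\gamma\lambda)\|z_k-z\|^2,\qquad d_k\ge\gamma_0(1-\gamma\lambda)(\|r_k\|^2+\|\rho_k\|^2).$$

By Lemma 2.1, the hypotheses of Lemma 2.2 are satisfied and

$$\sum_k\big(\|r_k\|^2+\|\rho_k\|^2\big)<\infty.\tag{2.2}$$

In particular,

$$A(x_{k+1}-x_k)=\rho_k-r_k\to0,\qquad B(y_{k+1}-y_k)=\rho_k-r_{k+1}\to0.\tag{2.3}$$

**Theorem 2.3.** *Assume (1.2). Let $U,T$ be nonexpansive with $\Gamma\ne\emptyset$. For every orbit there is $\bar z=(\bar x,\bar y)\in\Gamma$ with the following properties.*

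(i) *The means $z_{k,n}=\frac1n\sum_{i=k}^{k+n-1}z_i$ converge weakly to $\bar z$ as $n\to\infty$, uniformly in $k$.*

(ii) *$Ax_k\rightharpoonup A\bar x$ and $By_k\rightharpoonup B\bar y$.*

(iii) *If $A$ is injective or $U$ is averaged, then $x_k\rightharpoonup\bar x$. If $B$ is injective or $T$ is averaged, then $y_k\rightharpoonup\bar y$.*

*Moreover, all orbits converge weakly for all such $U,T$ if and only if $A$ and $B$ are injective.*

*Proof.* (i) Suppose that $n_j\to\infty$ and $z_{k_j,n_j}\rightharpoonup\hat z=(\hat x,\hat y)$, with arbitrary $k_j$. For fixed $N$, the terms of index less than $N$ contribute $O(1/n_j)$ to the mean, so $\hat z\in K$. Since $r_i\to0$, we also have $\hat z\in Z$.

The orbit is bounded and $s_i-x_i\to0$, so

$$\|x_{i+1}-U\hat x\|^2\le\|s_i-\hat x\|^2=\|x_i-\hat x\|^2+\varepsilon_i,\qquad\varepsilon_i\to0.$$

Expanding the left side around $\hat x$ gives

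$$\|\hat x-U\hat x\|^2+2\langle x_{i+1}-\hat x,\hat x-U\hat x\rangle\le\|x_i-\hat x\|^2-\|x_{i+1}-\hat x\|^2+\varepsilon_i.$$

Average over $k_j\le i<k_j+n_j$ and let $j\to\infty$. The averages of the inner product and of the right side tend to $0$, whence $U\hat x=\hat x$. In the same way $T\hat y=\hat y$.

Thus every such limit lies in $K\cap\Gamma$. Such limits exist because the means are bounded, and by Lemma 2.2 they all equal one point $\bar z$. A subsequence argument gives (i).

(ii) We use Lorentz's Tauberian observation. Let $(a_k)$ be a real sequence whose means $a_{k,n}$ tend to $a$ uniformly in $k$, and suppose $a_{k+1}-a_k\to0$. For each fixed $n$ we have $a_k-a_{k,n}\to0$, so $\limsup_k|a_k-a|\le\sup_k|a_{k,n}-a|$. Letting $n\to\infty$ shows that $a_k\to a$. By (i) and (2.3), this applies to $\langle Ax_k,h\rangle$ and $\langle By_k,h\rangle$ for every $h\in H_3$.

(iii) By (ii), $\langle x_k-\bar x,A^*h\rangle\to0$ for every $h$. If $A$ is injective, the range of $A^*$ is dense, and boundedness gives $x_k\rightharpoonup\bar x$.

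If $U$ is averaged, Lemma 2.1 with $\kappa_1<0=\kappa_2$ yields $e_k\to0$. Then $x_{k+1}-x_k=e_k-\gamma_kA^*r_k\to0$, and the Tauberian observation applies to $\langle x_k,h\rangle$ for every $h\in H_1$. The argument for $(y_k)$ is the same.

Finally, suppose that $A$ or $B$ is not injective. Take $U=-I$, $T=-I$ and $0\ne z_0\in\ker A\times\ker B$. Then $\Gamma=\{0\}$ and $z_k=(-1)^kz_0$. □

For nonexpansive mappings, Moudafi's bound on the steps cannot be increased for any pair whose ranges have the same closure.

**Proposition 2.4.** *Suppose that the ranges of $A$ and $B$ have the same closure $W$, and that $\gamma_k\equiv\gamma$ with $\gamma\lambda>1$. Then there are linear $U,T$ of norm less than $1$ for which (SCFPA) has an unbounded orbit.*

*Proof.* Given $(x,y)$ and $\theta\ge1$, put

$$r=Ax-By,\quad\rho=-\theta Ax-By,\quad s=x-\gamma A^*r,\quad t=y+\gamma B^*\rho.$$

For $\theta=1$ we have $\langle r,\rho\rangle=\|By\|^2-\|Ax\|^2$, and expanding as in (2.1) gives

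$$\begin{aligned}\|s\|^2-\|x\|^2&=\gamma\big(\langle r,\rho\rangle+\gamma\|A^*r\|^2-\|r\|^2\big),\\ \|t\|^2-\|y\|^2&=\gamma\big(-\langle r,\rho\rangle+\gamma\|B^*\rho\|^2-\|\rho\|^2\big).\end{aligned}$$

Both right sides are positive at some point of $W\times W$. Indeed, if $\gamma\|A\|^2>1$, choose $r\in W$ with $\gamma\|A^*r\|^2>\|r\|^2$ and take $\rho=-\varepsilon r$ with $\varepsilon>0$ small. If $\gamma\|B\|^2>1$, choose $\rho\in W$ with $\gamma\|B^*\rho\|^2>\|\rho\|^2$ and take $r=\varepsilon\rho$.

The pairs $(Ax-By,-Ax-By)$ are dense in $W\times W$. By continuity, there are $(x,y)\ne0$ and $\theta>1$ such that $\|s\|>\theta\|x\|$ and $\|t\|>\theta\|y\|$. The operators

$$U=-\theta\frac{\langle\cdot,s\rangle}{\|s\|^2}\,x,\qquad T=-\theta\frac{\langle\cdot,t\rangle}{\|t\|^2}\,y$$

have norm less than $1$, and $z_k=(-\theta)^k(x,y)$ is an orbit. □

## 3. From nonexpansive to quasi-nonexpansive mappings

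The proof of Theorem 2.3 used nonexpansiveness at a point not yet known to be fixed. For quasi-nonexpansive mappings the answer changes in infinite dimensions.

**Theorem 3.1.** *Assume (1.2) and $Z\ne\{0\}$. The following are equivalent.*

(a) *$A$ and $B$ are bounded below.*

(b) *For all quasi-nonexpansive $U,T$ such that $I-U,I-T$ are demiclosed at $0$ and $\Gamma\ne\emptyset$, every orbit converges weakly to a point of $\Gamma$.*

*If $A,B$ are injective and (a) fails, there are Lipschitz continuous $U,T$ satisfying the hypotheses in (b) for which some orbit converges weakly to a point outside $\Gamma$.*

*Proof.* Assume (a). By (2.3), $z_{k+1}-z_k\to0$. By (2.2), $s_k-x_k\to0$ and $t_k-y_k\to0$. Hence $e_k\to0$ and $f_k\to0$. Demiclosedness and $r_k\to0$ put every weak cluster point of the bounded orbit in $\Gamma$, and Lemma 2.2 gives (b).

Now suppose that (a) fails. If $A$ or $B$ is not injective, the last example in the proof of Theorem 2.3 contradicts (b). So let both be injective, and suppose first that $A$ is not bounded below.

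Choose $(p,q)\in Z$ with $\|p\|=1$, which is possible because $Z\neq\{0\}$ and $B$ is injective. The operator $A$ is not bounded below on any closed subspace of finite codimension. Otherwise its range would be closed, and injectivity would make it bounded below. Given $\delta>0$, we can therefore choose inductively an orthonormal sequence $(\xi_k)_{k\ge0}$, orthogonal to $p$, with $\|A\xi_k\|\le\delta2^{-k}$. Define a linear operator $V$ of norm $1$ by

$$Vp=p,\qquad V\xi_k=\xi_{k+1},\qquad V=0\ \text{ on }\{p,\xi_0,\xi_1,\dots\}^\perp.$$

We first study the algorithm for the pair $(V,I)$. Let $S_k$ be the linear map $z_k\mapsto z_{k+1}$. The norms $|z|_k=(\|z\|^2-\gamma_k\|Ax\|^2)^{1/2}$ are equivalent to $\|z\|$, uniformly in $k$. The computation of Lemma 2.1, applied with the solution $0$, gives $|S_kz|_{k+1}\le|z|_k$ for every $z$.

For $\hat z_k=(p+\xi_k,q)$ and $g_k=\gamma_kVA^*A\xi_k$, we find

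$$S_k\hat z_k-\hat z_{k+1}=\big(-g_k,\ \gamma_kB^*(A\xi_{k+1}-Ag_k)\big).$$

This vector has norm at most $c\delta2^{-k}$, where $c$ depends only on $\gamma$ and $\lambda$. Hence the orbit starting at $\hat z_0$ satisfies $|z_k-\hat z_k|_k\le2c\delta$ for all $k$. It follows that $r_k=O(\delta)$ uniformly in $k$. We fix $\delta$ so small that

$$\|x_k-p-\xi_k\|\le\tfrac14,\qquad\|s_k-p-\xi_k\|\le\tfrac14\qquad(k\ge0).\tag{3.1}$$

By Theorem 2.3, this orbit converges weakly to some $(\bar x,\bar y)$, and (3.1) gives $\langle\bar x,p\rangle\ge3/4$.

Next we remove the nonzero fixed points of $V$ without changing this orbit. Put $U0=0$ and, for $x\neq0$,

$$Ux=\varphi(x)Vx,\qquad\varphi(x)=\min\Big\{1,\frac{2\|x-Vx\|}{\|x\|}\Big\}.$$

The function $\varphi$ is homogeneous of degree $0$ and Lipschitz on the unit sphere, so $U$ is Lipschitz continuous. Since $\|Vx\|\le\|x\|$, we have $2\langle x,x-Vx\rangle\ge\|x-Vx\|^2$. Writing $x-Ux=(1-\varphi)x+\varphi(x-Vx)$, we get

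$$\|x-Ux\|^2\ge(1-\varphi)^2\|x\|^2+\varphi\|x-Vx\|^2\ge\Big((1-\varphi)^2+\frac{\varphi^3}4\Big)\|x\|^2\ge\frac{\|x\|^2}{32}.$$

Thus $\operatorname{Fix}U=\{0\}$ and $I-U$ is demiclosed at $0$. Also $\|Ux\|\le\|x\|$, so $U$ is quasi-nonexpansive.

By (3.1),

$$2\|s_k-Vs_k\|\ge2\sqrt2-1>\sqrt2+\tfrac14\ge\|s_k\|.$$

Hence $Us_k=Vs_k$ for all $k$, and $(z_k)$ is also an orbit for $U$ and $T=I$. For this pair $\Gamma=\{0\}\times\ker B=\{0\}$, whereas $\bar x\ne0$.

If instead $B$ is not bounded below, normalize $\|q\|=1$ and choose the $\xi_k$ in $H_2$, orthogonal to $q$, with $\|B\xi_k\|\le\delta2^{-k}$. Define $V$ on $H_2$ accordingly, and use the pair $(I,V)$ with $\hat z_k=(p,q+\xi_k)$. The two residuals in the step from $\hat z_k$ are $-B\xi_k$ and $-(I-\gamma_kAA^*)B\xi_k$, so again $\|S_k\hat z_k-\hat z_{k+1}\|\le c\delta2^{-k}$. The rest of the argument applies to $y_k$ and $t_k$, with $U=I$ and $T=\varphi V$. □

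## 4. From quasi-nonexpansive to demicontractive mappings

In this section $Z\ne\{0\}$ and $\gamma_k\equiv\gamma$, where $\gamma>0$ is arbitrary. Let $\mathbb H_j$ be the complexification of $H_j$, and extend $A,B$ by complex linearity. For $\omega\in\mathbb C$, define on $\mathbb H=\mathbb H_1\times\mathbb H_2$ the operator

$$L(\omega)=\begin{pmatrix}I-\gamma A^*A&\gamma\omega A^*B\\ \gamma\omega B^*A&I-\gamma B^*B\end{pmatrix}.$$

Let $\kappa_*=\kappa_*(A,B,\gamma)$ be the supremum of the real numbers $\kappa$ such that

$$\|z\|^2-\|L(\omega)z\|^2\ge\kappa\,\|\omega^2z-L(\omega)z\|^2\qquad(z\in\mathbb H,\ |\omega|=1),\tag{4.1}$$

with $\sup\emptyset=-\infty$. If $\kappa_*$ is finite, it satisfies (4.1).

Viewed as real operators, the complexifications of $A,B$ are $A\oplus A$ and $B\oplus B$. We call this the *doubled pair*. It has the same $\kappa_*$, because (4.1) splits over direct sums.

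**Proposition 4.1.** (i) *We always have $\kappa_*\le1/8$.*

(ii) *Let $m\geq 0$ be the largest number such that $\gamma A^*A\ge mI$ and $\gamma B^*B\ge mI$. If $\gamma\lambda<1$, then*

$$\frac{m(1-\gamma\lambda)}{(2-m)^2}\le\kappa_*\le\frac m{2-m}.$$

*In that case $\kappa_*>0$ if and only if $A$ and $B$ are bounded below.*

(iii) *If $A,B$ are isometries and $\gamma<1$, then $\kappa_*=\gamma(1-\gamma)/(2-\gamma)^2$. This equals $1/8$ for $\gamma=2/3$.*

*Proof.* Replacing $A,B$ by $\sqrt\gamma A,\sqrt\gamma B$, we may take $\gamma=1$. For $z=(x,y)$ and $|\omega|=1$, put $r=Ax-\omega By$ and $\rho=\omega Ax-By$. Then $L(\omega)z=(x-A^*r,\ y+B^*\rho)$. Expanding as in (2.1), the left side of (4.1) equals

$$D=\|r\|^2+\|\rho\|^2-\|A^*r\|^2-\|B^*\rho\|^2.$$

The right side is $\kappa E$, where $E=\|e\|^2+\|f\|^2$ and

$$e=(\omega^2-1)x+A^*r,\qquad f=(\omega^2-1)y-B^*\rho.$$

(i) Suppose that $\kappa$ satisfies (4.1). Take $0\ne z=(p,q)\in Z$ and $w=Ap=Bq$, so that $\rho=-r=(\omega-1)w$. Dividing (4.1) by $|\omega-1|^2$ and letting $\omega\to1$, we obtain $D_0\ge\kappa E_0$, where

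$$D_0=2\|w\|^2-\|A^*w\|^2-\|B^*w\|^2,\qquad E_0=\|2p-A^*w\|^2+\|2q-B^*w\|^2.$$

Since $\langle p,A^*w\rangle=\langle q,B^*w\rangle=\|w\|^2$, we have

$$E_0-8D_0=\|2p-3A^*w\|^2+\|2q-3B^*w\|^2\ge0.$$

If $\kappa>1/8$, it follows that $E_0=D_0=0$. Then $2p=A^*w=3A^*w$, so $p=0$. Likewise $q=0$, a contradiction.

(ii) We have $D\ge(1-\lambda)(\|r\|^2+\|\rho\|^2)$, which settles the lower bound when $m=0$. Let $m>0$. Direct computation gives

$$Ae=\omega\rho-(I-AA^*)r,\qquad Bf=(I-BB^*)\rho-\omega r.$$

The orthogonal projection $\Pi$ onto the closed range of $A$ satisfies $m\Pi\le AA^*\le\Pi$. Applying $\Pi$ to the first equality, and treating the second in the same way, we get

$$\sqrt m\,\|e\|\le\|\rho\|+(1-m)\|r\|,\qquad\sqrt m\,\|f\|\le\|r\|+(1-m)\|\rho\|.$$

Thus $mE\le(2-m)^2(\|r\|^2+\|\rho\|^2)$, and the lower bound follows.

For the upper bound, take $\omega=i$ and $z=(x,0)$ with $\|x\|=1$, and put $a=\|Ax\|^2$. The first component $s$ of $L(i)z$ satisfies $\langle s,x\rangle=1-a$. Hence $D\le1-(1-a)^2$ and $E\ge\|x+s\|^2\ge(2-a)^2$, which gives $\kappa_*\le a/(2-a)$. The same holds with $a=\|By\|^2$, $\|y\|=1$. Now let $a$ approach $m$.

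(iii) After the rescaling, $A^*A=mI$ and $B^*B=mI$, where $m$ is the original step. For $z\in Z$ we find $D_0=m(1-m)\|z\|^2$ and $E_0=(2-m)^2\|z\|^2$. The resulting upper bound on $\kappa_*$ equals the lower bound in (ii). □

We can now show that $\kappa_*$ is the convergence threshold.

**Theorem 4.2.** *Let $Z\ne\{0\}$, $\gamma_k\equiv\gamma>0$ and $0\le\kappa<1$.*

(a) *Suppose $\kappa<\kappa_*$. Let $U,T$ be $\kappa$-demicontractive, with $I-U,I-T$ demiclosed at $0$ and $\Gamma\ne\emptyset$. Then every orbit converges weakly to a point of $\Gamma$. The sequences $(z_{k+1}-z_k)$ and $(Ax_k-By_k)$ are square summable, and*

$$\sum_{k\ge0}\big(\|Us_k-s_k\|^2+\|Tt_k-t_k\|^2\big)\le\frac{\operatorname{dist}(z_0,\Gamma)^2}{\kappa_*-\kappa}.\tag{4.2}$$

(b) *Suppose $\kappa>\kappa_*$. For the doubled pair there are bounded linear $\kappa$-strict pseudocontractions $U,T$, with $\Gamma=\{0\}$, and an orbit whose norm grows geometrically.*

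*Proof.* As before, we take $\gamma=1$.

(a) Fix $(p,q)\in\Gamma$. Since $Ap=Bq$, translation by $(p,q)$ preserves the form of the algorithm, so we may assume that $(p,q)=0$.

Let $(\tilde x_k,\tilde y_k)_{k\in\mathbb Z}$ be any finitely supported sequence in $H_1\times H_2$. Put

$$\tilde s_k=\tilde x_k-A^*(A\tilde x_k-B\tilde y_k),\qquad\tilde t_k=\tilde y_k+B^*(A\tilde x_{k+1}-B\tilde y_k).$$

For $z(\omega)=\sum_k(\omega^{-2k}\tilde x_k,\ \omega^{-2k-1}\tilde y_k)$ we have

$$L(\omega)z(\omega)=\sum_k(\omega^{-2k}\tilde s_k,\ \omega^{-2k-1}\tilde t_k),\qquad\omega^2z(\omega)=\sum_k(\omega^{-2k}\tilde x_{k+1},\ \omega^{-2k-1}\tilde y_{k+1}).$$

Integrating (4.1) over the unit circle and using Parseval's identity yields

$$\sum_k\big(\|\tilde x_{k+1}\|^2-\|\tilde s_k\|^2+\|\tilde y_{k+1}\|^2-\|\tilde t_k\|^2\big)\ge\kappa_*\mathcal E,\tag{4.3}$$

where $\mathcal E=\sum_k(\|\tilde x_{k+1}-\tilde s_k\|^2+\|\tilde y_{k+1}-\tilde t_k\|^2)$.

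We apply this to a truncated orbit. In the list $x_0,y_0,x_1,y_1,\dots$, keep a finite initial segment containing $x_0,y_0$. Set all later entries, and all entries of negative index, equal to $0$. For $k\ne-1$,

$$\|\tilde x_{k+1}\|^2-\|\tilde s_k\|^2\le\kappa\|\tilde x_{k+1}-\tilde s_k\|^2.$$

Indeed, this is trivial if $\tilde x_{k+1}=0$. Otherwise $x_{k+1}$ and the two entries before it were kept, so $\tilde x_{k+1}=U\tilde s_k$ and demicontractivity applies. The corresponding inequality holds for $\tilde y_{k+1}$ and $\tilde t_k$. The term $k=-1$ in (4.3) is at most $\|z_0\|^2$. Therefore

$$(\kappa_*-\kappa)\,\mathcal E\le\|z_0\|^2\tag{4.4}$$

for every truncation. Letting the segment grow, and then minimizing over the chosen solution, proves (4.2).

If the first discarded entry is $x_{n+1}$, then $\mathcal E\ge\|s_n\|^2$. If it is $y_{n+1}$, then $\mathcal E\ge\|t_n\|^2$. So (4.4) bounds $(s_n)$ and $(t_n)$, and with (4.2) it follows that the orbit is bounded.

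Next, (4.1) with $\omega=1$ and $z=(x,0)$ gives

$$(1+\kappa_*)\|A^*Ax\|^2\le2\|Ax\|^2\le2\|A^*Ax\|\,\|x\|.$$

The same holds for $B$. Hence $\lambda\le2/(1+\kappa_*)<2$. Put $c=2-\lambda$ and $h_k=x_{k+1}-x_k$. Since $\rho_k=r_k+Ah_k$ and $A^*r_k=e_k-h_k$,

$$\|\rho_k\|^2=\|r_k\|^2+2\langle e_k-h_k,h_k\rangle+\|Ah_k\|^2\le\|r_k\|^2-\frac c2\|h_k\|^2+\frac2c\|e_k\|^2.$$

Likewise, $r_{k+1}=\rho_k-B(y_{k+1}-y_k)$ and $B^*\rho_k=y_{k+1}-y_k-f_k$ give

$$\|r_{k+1}\|^2\le\|\rho_k\|^2-\frac c2\|y_{k+1}-y_k\|^2+\frac2c\|f_k\|^2.$$

Summing and using (4.2), we see that $(z_{k+1}-z_k)$ is square summable. So are $(A^*r_k)$ and $(B^*\rho_k)$. Lemma 2.1 now reads, for every $z\in\Gamma$,

$$\Phi_{k+1}(z)\le\Phi_k(z)-\|r_k\|^2-\|\rho_k\|^2+\varepsilon_k,\qquad\varepsilon_k\ge0,\quad\sum_k\varepsilon_k<\infty.$$

The sequence $(\Phi_k(z))$ is bounded, so it converges, and $(r_k)$ is square summable. Since $e_k$, $f_k$, $s_k-x_k$ and $t_k-y_k$ tend to $0$, every weak cluster point of the orbit lies in $\Gamma$. Lemma 2.2 completes the proof of (a).

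(b) The classes of strict pseudocontractions grow with $\kappa$, so we may decrease $\kappa$. If $\kappa_*<0$, take $\kappa=0$. If $\kappa_*\ge0$, Proposition 4.1(i) allows us to assume $\kappa_*<\kappa<1/2$, and (4.1) gives $\|L(\omega)\|\le1$ for $|\omega|=1$. In both cases

$$M(\omega)=\kappa L(\omega)+(1-\kappa)\omega^2I$$

is invertible on the unit circle.

Since (4.1) fails, (1.1) provides $z$ and $|\omega|=1$ with $\|M(\omega)z\|<\|L(\omega)z\|$. This inequality and invertibility persist under small changes of $\omega$. Fix $\omega$ with $|\omega|>1$ for which both hold, and put $G=L(\omega)M(\omega)^{-1}$. Then $\|G\|>1$.

We need a vector which $G$ expands in each of its two components. Let $[\cdot,\cdot]$ be the complex *bilinear* extension of the real inner product. The operator $L(\omega)$ is symmetric for this form. So is $M(\omega)^{-1}$, and since the two commute, so is $G$. Consequently

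$$b(u,v)=\operatorname{Re}\,[Gu,v]$$

is a symmetric real bilinear form of norm $\|G\|$ on the real Hilbert space underlying $\mathbb H$. Thus $\sup_{\|u\|=1}|b(u,u)|>1$. As $b(iu,iu)=-b(u,u)$, there is $u$ with $b(u,u)>\|u\|^2$.

Write $u=\alpha_1u_1+\alpha_2u_2$, where $\alpha_j\ge0$ and $u_j$ is a unit vector of the factor $\mathbb H_j$. The real symmetric $2\times2$ matrix $(b(u_j,u_l))$ then has an eigenvalue $\sigma>1$, with a real eigenvector $(c_1,c_2)$. Put $v=(v_1,v_2)=(c_1u_1,c_2u_2)$ and $(s,t)=Gv$. We have $\operatorname{Re}[s,u_1]=\sigma c_1$ and $\operatorname{Re}[t,u_2]=\sigma c_2$, so

$$\|s\|\ge\sigma\|v_1\|,\qquad\|t\|\ge\sigma\|v_2\|.$$

Hence there are complex linear operators $V_j$ on $\mathbb H_j$, of rank at most one and norm at most $1/\sigma$, with $V_1s=v_1$ and $V_2t=v_2$. Define

$$U=\frac{V_1-\kappa I}{1-\kappa},\qquad T=\frac{V_2-\kappa I}{1-\kappa}.$$

These are $\kappa$-strict pseudocontractions whose only fixed point is $0$.

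Let $(x,y)=M(\omega)^{-1}v\ne0$. Then $L(\omega)(x,y)=(s,t)$ and $v=\kappa(s,t)+(1-\kappa)\omega^2(x,y)$. It follows that $Us=\omega^2x$ and $Tt=\omega^2y$. For the sequence

$$x_k=\omega^{2k}x,\qquad y_k=\omega^{2k+1}y,$$

the definition of $L(\omega)$ gives $s_k=\omega^{2k}s$ and $t_k=\omega^{2k+1}t$. It is therefore an orbit for the doubled pair, and $\|z_k\|=|\omega|^{2k}\|z_0\|$. □

Part (a) applies to the doubled pair as well, so for that pair the threshold is exact and linear mappings are the worst case. For example, take $A=B=I$ on $\mathbb R^2$. The step $2/3$ works for every $\kappa\in[0,1/8)$, and no constant step works for the whole class when $\kappa>1/8$.

## 5. Some special cases

In the following examples we assume that $\Gamma\ne\emptyset$ and $Z\ne\{0\}$.

**5.1. Convex feasibility via reflections.** Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, with metric projections $P_C,P_Q$. For $\mu>0$, put

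$$U=I+\mu(P_C-I),\qquad T=I+\mu(P_Q-I).$$

These are $(1-2/\mu)$-strict pseudocontractions with fixed-point sets $C$ and $Q$. The value $\mu=1$ gives the alternating CQ-algorithm of [12].

For $\mu=2$ both projections become reflections. Under (1.2), Theorem 2.3 still gives weak convergence to a solution when $A,B$ are injective. For a constant step with $\kappa_*>0$, Theorem 4.2 allows every $\mu<2/(1-\kappa_*)$. For isometries and $\gamma=2/3$ this is $\mu<16/7$. Both relaxation parameters may thus exceed $2$. This can be compared with the condition that their product be less than $4$, under which Cegielski [4] treats compositions of two such mappings.

**5.2. Null-point problems via resolvents of nonmonotone operators.** Let $\eta>0$, and let $N_1,N_2$ be set-valued operators on $H_1,H_2$ whose graphs satisfy

$$\langle x-x',u-u'\rangle\ge-\eta\|u-u'\|^2.$$

Let $\mu>\eta$, and suppose that $U=(I+\mu N_1)^{-1}$ and $T=(I+\mu N_2)^{-1}$ are defined everywhere. Expanding $\|x-x'+\mu(u-u')\|^2$ shows that they are single-valued $(2\eta/\mu-1)$-strict pseudocontractions. Their fixed points are the zeros of $N_1$ and $N_2$.

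The operator $-I/\eta$ shows that the proximal point method can fail whenever $\eta<\mu\le2\eta$. However, for a constant step with $\kappa_*>0$, the coupled algorithm converges weakly to a solution as soon as $\mu>2\eta/(1+\kappa_*)$. For isometries and $\gamma=2/3$, the condition is $\mu>16\eta/9$.

**5.3. Split common fixed points.** Take $H_2=H_3$ and $B=I$, which gives the problem of Censor and Segal [5]. Under (1.2), Theorem 2.3 shows that $(y_k)$ converges weakly for all nonexpansive $U,T$. The whole orbit converges weakly to a solution if $A$ is injective.

With $\gamma_k\equiv1$, the algorithm reduces to that of [5] with unit step, as observed in [12], and the effect disappears. Indeed, $U=-I$, $T=I$ and $y_0=Ax_0$ give $x_k=(-1)^kx_0$ for every $A$. When $\|A\|\le1$, this example lies exactly at the endpoint $\gamma\lambda=1$ excluded by (1.2).

In summary, under Moudafi's step condition, alternation replaces firmness for nonexpansive mappings when $A,B$ are injective, and for quasi-nonexpansive mappings when they are bounded below. Two points remain open for demicontractive mappings: the critical case $\kappa=\kappa_*$ in general, and the exact threshold for real pairs that are not doubled, for which we have proved only the convergence half of Theorem 4.2.
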